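\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\def\<{\langle}
\def\>{\rangle}
\def\sT{{\mathsf T}}
\def\sL{{\mathsf L}}
\def\sR{{\mathsf R}}
\def\sd{{\mathsf d}}
\def\Tr{{\rm Tr}}
\def\KL{{\rm KL}}
\def\op{{\rm op}}
\def\test{{\sf test}}
\def\train{{\sf train}}
\def\loo{{\sf loo}}

\title{Large Deviations and a Sharp Entropy Threshold for\\ Random Feature Regression in the Polynomial Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Lu and Misiakiewicz computed the limiting errors of random feature ridge regression when $n\asymp d^{\kappa_2}$ covariates and $p\asymp d^{\kappa_1}$ weights are uniform on spheres in $\R^d$, and matched them to a Gaussian model. We determine how far these asymptotics extend in two directions.

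First, we prove a large deviation principle for the spectrum of the feature matrix. Its speed is $\sqrt{npd}$ and its rate function is a minimal nuclear norm. For the ReLU or a sigmoid and $n\asymp p\gg\sqrt d$, the known concentration bound $e^{-cn}$ therefore improves to $e^{-cn\sqrt d}$ and no further, whereas the Gaussian model obeys $e^{-cn^2}$.

Second, we let the covariates and weights have arbitrary laws, with relative entropies $K_x$ and $K_w$ from uniform. For isotropic random targets and bounded continuous activations, the formulas for the test and training errors remain valid whenever $(1+K_x)(1+K_w)=o(d)$. This is sharp. When $K_x,K_w=o(d)$ and $K_xK_w\asymp d$, we identify all possible limiting test errors, and show that the error can move from nearly zero to that of the null predictor.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that we observe $n$ independent pairs $(x_i,y_i)$, where $x_i\in\mathbb S^{d-1}(\sqrt d)$ has law $\pi_x$ and $y_i=f_*(x_i)+\varepsilon_i$. We draw $p$ independent weights $w_j\in\mathbb S^{d-1}(1)$ from a law $\pi_w$ and form the features $z(x)=p^{-1/2}(\sigma(\<x,w_j\>))_{j\le p}$. Random feature ridge regression (RFRR) with a fixed $\lambda>0$ returns
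\[
\hat f(x)=\<\hat a,z(x)\>,\qquad \hat a=\arg\min_a\big\{\|y-Za\|^2+\lambda\|a\|^2\big\},
\]
where $Z\in\R^{n\times p}$ has rows $z(x_i)$. Its errors are $R_\test=\E_{x\sim\pi_x}(f_*(x)-\hat f(x))^2$ and $R_\train=\|y-Z\hat a\|^2/n$. We work in the polynomial scaling
\[
p/d^{\kappa_1}\to\theta_1,\qquad n/d^{\kappa_2}\to\theta_2,\qquad \ell:=\lceil\min(\kappa_1,\kappa_2)\rceil,
\]
with all four constants positive.

For uniform $\pi_x$ and $\pi_w$, Hu, Lu and Misiakiewicz \cite{HLM24} proved that the two errors converge to explicit limits $\sR_\test$ and $\sR_\train$. They obtain these limits from resolvents built on $Z$, and find the same limits in a model where the spherical harmonics are replaced by independent Gaussians. Their argument uses the exact symmetry of the sphere, and it describes a typical sample. We ask:
\begin{itemize}
\item[(1)] How unlikely is a uniform sample for which the predicted spectrum is wrong?
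\item[(2)] How far from uniform can $\pi_x$ and $\pi_w$ be before the predicted errors are wrong?
\end{itemize}

One mechanism answers both questions. Move every $x_i$ by $s$ and every $\sqrt d\,w_j$ by $t$ along the same axis, with $s,t=o(\sqrt d)$. Either move alone barely changes $\<x_i,w_j\>$. Together they add a bias $b=st/\sqrt d$ inside the activation, and so change its Hermite coefficients. The cost in entropy is $(ns^2+pt^2)/2$, whose minimum for given $b$ is $|b|\sqrt{npd}$. If the moves use several axes and vary with $i$ and $j$, they produce a matrix of biases, and the cost becomes its nuclear norm. We prove that, over a wide range of scalings, nothing is cheaper.

\subsection{Summary of the results}

\begin{description}
\item[Large deviations:] The singular value distribution of $Z$ satisfies a large deviation principle (LDP) at speed $\sqrt{npd}$ (Theorem~\ref{thm:ldp}). This holds for bounded activations when $\kappa_1,\kappa_2,1$ satisfy the strict triangle inequalities. It also holds for activations of growth $|x|^m$, $m\ge1$, when $\kappa_1=\kappa_2>m/2$.

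\item[Optimal concentration:] These ranges cannot be enlarged beyond their boundaries. For a sigmoid, the speed is $\min\{\sqrt{npd},nd,pd,np\}$ in every polynomial scaling. For a polynomial of degree $m>\ell$ and $n\asymp p$, it is $n\min\{\sqrt d,n^{1/m}\}$ (Theorem~\ref{thm:speed}).

\item[Entropy threshold:] The limits of \cite{HLM24} hold when $(1+K_x)(1+K_w)=o(d)$ (Theorem~\ref{thm:univ}). With uniform weights, this allows any covariate density bounded by $e^{o(d)}$. When $2\sqrt{K_xK_w/d}\to c$, the possible test errors are exactly those produced by biases of nuclear norm at most $c$ (Theorem~\ref{thm:threshold}).
\end{description}

Section~\ref{sec:main} states the results and Section~\ref{sec:gauss} compares them with the Gaussian model. Section~\ref{sec:proof} proves Theorem~\ref{thm:ldp} from four propositions. The remaining proofs are in the appendices.

\subsection{Related work}

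For $n\asymp p\asymp d$, the limiting spectrum of $Z$ was found in \cite{PW17,LLC18,BP21} and the test error in \cite{MM22}. The polynomial scaling was developed in \cite{GMMM21,LY22,HLM24}. The concentration estimate used there \cite[Lemma 5]{HLM24} has speed $n+p$. We know of no earlier LDP for this spectrum, even when $n\asymp p\asymp d$, where our speed is $d^{3/2}$.

Existing extensions beyond the sphere rest on structural hypotheses. Independent coordinates are assumed in \cite{DLMY23}, which treats the spectrum of kernel matrices. Concentration of quadratic forms in the kernel eigenfunctions is assumed in \cite{DLM24}, which treats the test error. Theorem~\ref{thm:univ} needs neither, but it concerns a different class of laws and does not contain those results. Gaussian equivalence is known to fail for non-quadratic losses \cite{WHL25}. The failure shown here is in the tails of the spectrum itself. Neuron-dependent biases were studied in \cite{ALP22}. Biases created by a rank-one spike in the weights appear in \cite{CPD24}, which in our terms is the endpoint $K_x=0$, $K_w\asymp d$.

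The spectrum of a Gaussian Wigner matrix satisfies an LDP at speed $n^2$ \cite{BG97}. Slower speeds, caused by a sparse set of large entries, were found for independent entries in \cite{BC14,Gro17}. Our speed $n^{1+1/m}$ comes from their mechanism, while $\sqrt{npd}$ arises even for bounded entries. Our proof pairs Gaussian isoperimetry with translations. This scheme goes back to Borell and to Ledoux \cite{Led90}, and Augeri \cite{Aug20} applied it to spectra. Reducing an LDP to step kernels is in the spirit of \cite{CV11}. The removal of degree-two vertices in Appendix~\ref{app:props} is the device of \cite{GMMM21}. The effect of caps of measure $e^{-\sqrt d}$ on a single inner product is familiar from \cite{KR11}.

\subsection{Notations}

We write $\|\cdot\|_F$ and $\|\cdot\|_\op$ for the Frobenius and operator norms. The law $\nu_Z$ is the empirical distribution of the square roots of the $n$ eigenvalues of $ZZ^\sT$. Probability measures on $\R$ carry the L\'evy metric $\sL$, which is complete. We write $\KL(\pi)$ for the relative entropy of $\pi$ with respect to the uniform law on its sphere, and $\E_*$ for expectation over the target and the noise. Limits are taken as $d\to\infty$, and constants $C$ do not depend on $d$.

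\section{Main Results}\label{sec:main}

\subsection{Functions on the sphere}

We use the normalizations of \cite[Appendix A]{HLM24}. The spherical harmonics of degree $k$ on $\mathbb S^{d-1}(\sqrt d)$ have an orthonormal basis $(Y_{ks})_{s\le N_k}$, with $N_k\sim d^k/k!$. The orthonormal Gegenbauer polynomials satisfy
\begin{equation}\label{eq:add}
q_k(\<x,x'\>/\sqrt d)=N_k^{-1/2}\sum_sY_{ks}(x)Y_{ks}(x').
\end{equation}
Their coefficients converge to those of the normalized Hermite polynomials ${\rm He}_k$. Hence $Q_k(t):=q_k(\sqrt d\,t)/\sqrt{N_k}$, which is bounded by one on $[-1,1]$, tends to $t^k$ uniformly there. For a standard normal $g$, put
\[
\mu_k(b)=\E[\sigma(g+b){\rm He}_k(g)],\qquad \mu_{\ge\ell}^2(b)=\sum_{k\ge\ell}\mu_k(b)^2 .
\]
For uniform $w$ we have $\E[\sigma(\<x,w\>)Y_{ks}(\sqrt d\,w)]=\xi_kY_{ks}(x)$, where $\sqrt{N_k}\,\xi_k\to\mu_k(0)$.

\subsection{Assumptions}

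The first assumption is in force throughout.

\begin{assumption}[Isotropic target]\label{ass:target}
We have $f_*=\sum_{k,s}\beta_{ks}Y_{ks}$. The $\beta_{ks}$ are independent and centered, with $\E\beta_{ks}^2=F_k^2/N_k$ and $\E\beta_{ks}^4\le CF_k^4/N_k^2$, for a fixed square-summable sequence $(F_k)$. The noise is i.i.d.\ and centered, with variance $\rho^2$ and finite fourth moment. Target, noise, covariates and weights are independent.
\end{assumption}

We say that $f_*$ has \emph{no low-degree part} if $F_k=0$ for $k<\ell$.

\begin{assumption}[Activation]\label{ass:act}
We have $\kappa_2\le\kappa_1$, the function $\sigma$ is continuous, and either
\begin{itemize}
\item[(a)] $\sigma$ is bounded, in which case we set $m=1$; or
\item[(b)] $\kappa_1=\kappa_2$ and $|\sigma(x)|\le C(1+|x|)^m$ for some $m\ge1$.
\end{itemize}
\end{assumption}

For the spectrum, the case $\kappa_2>\kappa_1$ follows by replacing $Z$ with $\sqrt{p/n}\,Z^\sT$. We set
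\[
u_d=\min\{nd,\,np^{1/m}\},\qquad v_d=\min\{\sqrt{npd},\,u_d\}.
\]

\subsection{Statement of the main theorems}

A \emph{kernel} is a function $B\in L^2([0,1]^2)$. Its nuclear norm $\|B\|_*$ is the sum of the singular values of the associated integral operator. A \emph{step kernel} is constant on the cells of a product of two finite measurable partitions. We identify an $n\times p$ matrix $\mathbf B$ with the step kernel on the uniform grid. Thus $\|\mathbf B\|_*$ is the usual nuclear norm divided by $\sqrt{np}$.

A sequence of matrices \emph{samples} a step kernel if its rows and columns are assigned to the parts of the two partitions, with frequencies converging to the measures of the parts, and each entry is the value on the corresponding cell. We also consider the averaged leave-one-out error
\[
R_\loo=\frac1n\sum_i\E_*\big(y_i-\<\hat a_{-i},z_i\>\big)^2-\rho^2,
\]
where $z_i$ is row $i$ of the feature matrix and $\hat a_{-i}$ is fitted without that row.

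\begin{definition}[Limits with a bias kernel]\label{def:lim}
Let Assumption~\ref{ass:act} hold, let $\pi_x,\pi_w$ be uniform, and let $\mathbf B$ sample a step kernel $B$. Consider the feature matrix with entries $\sigma(\<x_i,w_j\>+\mathbf B_{ij})/\sqrt p$. We denote by $\nu_B$ the limit in probability of its singular value distribution. If $\sigma$ is bounded and $f_*$ has no low-degree part, we denote by $\sR_B$ the limit in probability of its error $R_\loo$. Both are extended by continuity to all $B$ with $\|B\|_*<\infty$.
\end{definition}

Propositions~\ref{prop:step} and~\ref{prop:trace} justify this definition. For a constant kernel $b$, the limits $\nu_b$ and $\sR_b$ are those of the model of \cite{HLM24} with activation $\sigma(\cdot+b)$.

\begin{theorem}[Large deviations]\label{thm:ldp}
Let $\pi_x,\pi_w$ be uniform, let Assumption~\ref{ass:act} hold, and suppose that $\sqrt{npd}=o(u_d)$. Then $\nu_Z$ satisfies an LDP with speed $\sqrt{npd}$ and good rate function
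\[
I(\nu)=\inf\{\|B\|_*:\ \nu_B=\nu\}.
\]
If $\sigma$ is bounded and $f_*$ has no low-degree part, then $(\nu_Z,R_\loo)$ satisfies an LDP with the same speed and good rate function $I(\nu,r)=\inf\{\|B\|_*:\nu_B=\nu,\ \sR_B=r\}$.
\end{theorem}

In case (a), the scaling hypothesis reads $\kappa_1<\kappa_2+1$ and $\kappa_1+\kappa_2>1$. In case (b), it reads $m<2\kappa_1$.

Small deviations of the Stieltjes transform are produced most cheaply by a constant bias, and their cost is linear.

\begin{corollary}\label{cor:cusp}
In the setting of Theorem~\ref{thm:ldp}, let $\sigma$ be Lipschitz and put $S(\nu)=\int(x^2+\lambda)^{-1}\nu(dx)$. Then $b\mapsto S(\nu_b)$ has a derivative $S'$ at $0$. If $S'\ne0$, the lower and upper limits of
\[
-\frac1{\sqrt{npd}}\log\P\big(|S(\nu_Z)-S(\nu_0)|\ge t\big)
\]
both equal $t/|S'|+o(t)$ as $t\downarrow0$.
\end{corollary}

Call $\sigma$ \emph{bias-sensitive} if $\nu_b\ne\nu_0$ for some constant $b$.

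\begin{theorem}[Optimal speed]\label{thm:speed}
Let $\pi_x,\pi_w$ be uniform and let Assumption~\ref{ass:act} hold. For every $t>0$ there is $c>0$ such that, for large $d$,
\[
\P\big(\sL(\nu_Z,\nu_0)>t\big)\le e^{-cv_d}.
\]
Suppose also that $\sigma$ is bias-sensitive and, in case (b), that $\liminf_{x\to\infty}|\sigma(x)|/x^m>0$. Then there are $t,C>0$ such that this probability is at least $e^{-Cv_d}$ for large $d$.
\end{theorem}

We now allow general laws $\pi_x,\pi_w$, which may depend on $d$.

\begin{theorem}[Universality below the threshold]\label{thm:univ}
Let $\kappa_1,\kappa_2>0$ be arbitrary. Let $\sigma$ be continuous, of polynomial growth, and not a polynomial of degree at most $\ell$, with $\mu_k(0)\neq0$ for $k\le\ell$. Suppose that
\begin{equation}\label{eq:mom}
\sup_{x\in{\rm supp}\,\pi_x}\E_{w\sim\pi_w}|\sigma(\<x,w\>)|^q\le C_q\quad\text{for all }q\ge1,
\end{equation}
which is automatic if $\sigma$ is bounded or $\pi_w$ is uniform. If
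\[
(1+\KL(\pi_x))(1+\KL(\pi_w))=o(d),
\]
then $R_\test$ and $R_\train$ converge in probability to the limits $\sR_\test$ and $\sR_\train$ of \cite[Theorem 1]{HLM24}.
\end{theorem}

\begin{theorem}[All limits at the threshold]\label{thm:threshold}
Let $\kappa_2\le\kappa_1<\kappa_2+1$, let $\sigma$ be bounded and continuous, and let $f_*$ have no low-degree part. Let $K_x,K_w=o(d)$ be positive, with $2\sqrt{K_xK_w/d}\to c\in[0,\infty)$. Consider all sequences of laws with $\KL(\pi_x)\le K_x$ and $\KL(\pi_w)\le K_w$. The set of subsequential limits of $\E R_\test$ is exactly the compact interval
\[
\{\sR_B:\ \|B\|_*\le c\}.
\]
\end{theorem}

\subsection{Discussion}

\paragraph*{The failure at the threshold can be total.} Fix any $c>0$. Take $\kappa_1=\kappa_2=2$, $\sigma=\tanh(\cdot+c)$, and a target with $F_2=1$ and all other $F_k$ zero. This activation satisfies the hypotheses of Theorem~\ref{thm:univ}. By the formulas of \cite{HLM24}, we have $\sR_0\le0.01$ if $\theta_2$, and then $\theta_1$, is large enough. On the other hand $\sR_{-c}\ge1$, because a $\tanh$ network is odd and the target is even. So $c\sqrt d/2$ nats on each side can destroy all learning, while $o(\sqrt d)$ nats on each side, or $o(d)$ on one side alone, change nothing. If we start from $\sigma=\tanh$, the same budget lowers the error from at least $1$ to at most $0.01$.

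\paragraph*{Bias-sensitive activations.} Put $\gamma=\lim n/p$ and $\psi=\lim n/N_\ell$. The proof of Proposition~\ref{prop:step} gives
\begin{equation}\label{eq:moments}
\int x^2\,d\nu_b=\mu_{\ge\ell}^2(b),\qquad \int x^4\,d\nu_b=(1+\gamma)\big(\mu_{\ge\ell}^2(b)\big)^2+\psi\,\mu_\ell(b)^4 .
\end{equation}
The first expression is not constant in $b$ for the ReLU, for sigmoids, or for polynomials of degree greater than $\ell$. If $\kappa_2$ is an integer, every $\sigma$ that is not a polynomial of degree at most $\ell$ is bias-sensitive. Indeed $\psi>0$, so otherwise $\mu_\ell(b)$ would be constant, and its $k$-th derivative at $0$ is a nonzero multiple of $\mu_{\ell+k}(0)$.

\paragraph*{Scope.} In \cite{HLM24} the low-degree part of the target is deterministic. Theorem~\ref{thm:univ} cannot allow this. With $O(\log d)$ nats we can make the first coordinate of every weight smaller than a prescribed power of $1/d$, and then a Lipschitz activation does not learn that coordinate of $x$. Outside the range of Theorem~\ref{thm:ldp}, we determine the speed but not a rate function.

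\section{Comparison with the Gaussian Covariate Model}\label{sec:gauss}

The Gaussian model of \cite[Section 3]{HLM24} has feature matrix $Z_G=U\Sigma V^\sT/\sqrt p$. Here $\Sigma={\rm diag}(\xi_kI_{N_k})_{k\ge0}$, and the columns of $U$ and $V$ of positive degree have independent standard Gaussian entries. This model has the same limiting errors as RFRR, but much thinner tails.

\begin{proposition}\label{prop:gauss}
Let $\kappa_1=\kappa_2$ and let Assumption~\ref{ass:act} hold. Let $\varphi$ be Lipschitz and of bounded variation. For every $t>0$ there is $c>0$ such that, for large $d$, the statistic $\int\varphi\,d\nu_{Z_G}$ is within $t$ of its median with probability at least $1-e^{-cn^2}$.
\end{proposition}

\begin{proof}
The degrees below $\ell$ contribute a matrix of rank $o(n)$, which we may remove by interlacing. Then $\|\Sigma\|_\op\le Cn^{-1/2}$ and $\|\Sigma\|_F\le C$. By Chevet's inequality \cite[Section 8.7]{Ver18}, $\|U\Sigma\|_\op+\|V\Sigma\|_\op\le C$ with probability at least $0.9$.

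On this event, perturb $U$ and $V$ by at most $\eta n$ in Frobenius norm, with $\eta\le1$. The two linear terms in the change of $Z_G$ have Frobenius norm at most $C\eta\sqrt n$. The singular values of the bilinear term sum to at most $C\eta^2n$. By Mirsky's inequality the statistic moves by at most $C\eta$. Intersect the event with each of the two sets where the statistic is at most, or at least, its median, and apply Gaussian isoperimetry.
\end{proof}

In this model a correlated shift of $U$ and $V$ along a few axes only creates a few outliers. In RFRR the shift acts inside $\sigma$ and reaches the whole spectrum.

\section{Proof of Theorem~\ref{thm:ldp}}\label{sec:proof}

Except in the proof of Theorem~\ref{thm:univ}, Assumption~\ref{ass:act} holds from now on and $f_*$ has no low-degree part. The target plays no role in statements about the spectrum alone.

\subsection{Some background and notations}

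\paragraph*{Gaussian coordinates.} Let $\omega=(g_1,\dots,g_n,h_1,\dots,h_p)$ be a standard Gaussian vector in $(\R^d)^{n+p}$. Put $x_i=\sqrt d\,g_i/\|g_i\|$, $w_j=h_j/\|h_j\|$ and $T_{ij}(\omega)=\<x_i,w_j\>$. We use two facts:
\begin{align}
\P(\mathcal G)\ge\tfrac12\quad&\Longrightarrow\quad\P({\rm dist}(\omega,\mathcal G)\ge r)\le e^{-r^2/2},\label{eq:iso}\\
\P(\omega+\Delta\in\mathcal E)\ge\tfrac34\quad&\Longrightarrow\quad\P(\omega\in\mathcal E)\ge\tfrac14e^{-\|\Delta\|^2/2}.\label{eq:cm}
\end{align}
The first is Gaussian isoperimetry \cite{Bor75}. For the second, write $\P(\omega\in\mathcal E)=\E[\mathbf 1\{\omega+\Delta\in\mathcal E\}e^{-\<\omega,\Delta\>-\|\Delta\|^2/2}]$ and restrict to $\<\omega,\Delta\>\le0$.

\paragraph*{The statistic.} Let $G=(ZZ^\sT+\lambda I)^{-1}$. By Schur's formula, $(Gy)_i/G_{ii}$ is the $i$-th leave-one-out residual, and $G_{ii}\ge(\lambda+\|z_i\|^2)^{-1}$. Fix $\Lambda>0$ and define
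\[
e_i=\frac{(Gy)_i}{\max(G_{ii},\Lambda)},\qquad \Phi(Z,y)=\Big(\nu_Z,\ \big(n^{-1}\E_*\|e\|^2\big)^{1/2}\Big).
\]
For bounded $\sigma$ we take $\Lambda=(\lambda+\|\sigma\|_\infty^2)^{-1}$, so that the second coordinate is $(R_\loo+\rho^2)^{1/2}$. Let $\sd$ be the sum of the distances in the two coordinates. We write $\Phi(\omega,\mathbf B)$ for the statistic of the matrix $\sigma(T(\omega)+\mathbf B)/\sqrt p$ with labels $y_i=f_*(x_i)+\varepsilon_i$.

\begin{lemma}[Stability]\label{lem:stab}
Let $Z-Z'=R+D$ with ${\rm rank}\,R\le r$. Let $y,y'$ be random vectors and $H=\E_*yy^\sT$. With $C$ depending only on $\lambda$ and $\Lambda$,
\begin{gather*}
\sL(\nu_Z,\nu_{Z'})\le r/n+(\|D\|_F^2/n)^{1/4},\qquad \|G-G'\|_F\le C(\sqrt r+\|D\|_F),\\
\E_*\|Gy-G'y'\|^2+\E_*\|e-e'\|^2\le C\big(\E_*\|y-y'\|^2+\|H\|_F\|G-G'\|_F\big).
\end{gather*}
\end{lemma}

\paragraph*{Regular samples.} Given $C_0$, we call $\omega$ \emph{regular} if:
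\begin{itemize}
\item[(R1)] all $\|g_i\|/\sqrt d$ and $\|h_j\|/\sqrt d$ are within $d^{-1/4}$ of $1$;
\item[(R2)] $\sum_{ij}|T_{ij}|^{4m}\le C_0np$ and $\|H\|_F^2\le C_0n$;
\item[(R3)] for all unit vectors $u$, $\sum_j|\<u,h_j\>|^{2m}\le C_0(p+d^m)$ and $\sum_i|\<u,g_i\>|^{2m}\le C_0(n+d^m)$.
\end{itemize}
By \eqref{eq:add}, $\E\|H\|_F^2\le C(n+n^2/N_\ell)\le Cn$. By Chevet's inequality, the expected $\ell_2\to\ell_{2m}$ norm of a standard Gaussian $p\times d$ matrix is at most $C(\sqrt d+p^{1/(2m)})$. Markov's inequality now shows that $\omega$ is regular with probability as close to one as we like, once $C_0$ and $d$ are large. Constants below may depend on $C_0$.

\begin{lemma}[Perturbing the entries]\label{lem:entry}
For every $t>0$ there is $\eta>0$, and for every $M$ there is then $\eta'>0$, such that the following holds for large $d$ and regular $\omega$. Let $\mathcal I,\mathcal J$ contain at least a fraction $1-\eta$ of the rows and columns, and let $|\mathbf B_{ij}|\le M$ on $\mathcal I\times\mathcal J$. Let a matrix $T'$ and points $x_i'\in\mathbb S^{d-1}(\sqrt d)$ satisfy
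\[
\frac1{np}\sum_{\mathcal I\times\mathcal J}|T'_{ij}-T_{ij}-\mathbf B_{ij}|^{2m}\le\eta',\qquad \<x_i,x_i'\>\ge(1-\eta')d\quad(i\in\mathcal I).
\]
Then, with $y_i'=f_*(x_i')+\varepsilon_i$, we have $\sd\big(\Phi(\sigma(T')/\sqrt p,y'),\Phi(\omega,\mathbf B)\big)\le t$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Outline of the proof}

The next four propositions are proved in Appendix~\ref{app:props}. The first two construct the limits.

\begin{proposition}[Step kernels]\label{prop:step}
If a deterministic sequence $\mathbf B$ samples a step kernel $B$, then $\Phi(\omega,\mathbf B)$ converges in probability to a deterministic limit $\Phi_B$. The limit depends on $B$ only through its values and the measures of its parts. The law $\nu_B$ has compact support.
\end{proposition}

Let $\|B\|_*<\infty$. Write its singular value decomposition as $B(s,t)=\<\alpha(s),\beta(t)\>_{\ell_2}$, where $\alpha_k$ and $\beta_k$ are the $k$-th singular functions multiplied by the square root of the $k$-th singular value. Then $\int\|\alpha\|^2=\int\|\beta\|^2=\|B\|_*$. Keep the first $r$ coordinates of $\alpha$ and $\beta$, and round them toward zero on the grid $r^{-1}\mathbb Z\cap[-r,r]$. This gives a step kernel $B^{(r)}=\<\alpha^{(r)},\beta^{(r)}\>$ with $\|B^{(r)}\|_*\le\|B\|_*$.

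\begin{proposition}[General kernels]\label{prop:trace}
For every $c$, the values $\Phi_{B^{(r)}}$ converge to a limit $\Phi_B$ as $r\to\infty$, uniformly over $\|B\|_*\le c$. This agrees with Proposition~\ref{prop:step} on step kernels. The set $\mathcal K_c=\{\Phi_B:\|B\|_*\le c\}$ is compact and connected.
\end{proposition}

To a shift $\Delta=(\delta_1,\dots,\delta_n,\delta_1',\dots,\delta_p')$ we associate the matrix $\mathbf B^\Delta_{ij}=\<\delta_i,\delta_j'\>/\sqrt d$. It satisfies
\begin{equation}\label{eq:nuc}
\|\mathbf B^\Delta\|_*\le\frac{(\sum_i\|\delta_i\|^2)^{1/2}(\sum_j\|\delta'_j\|^2)^{1/2}}{\sqrt{npd}}\le\frac{\|\Delta\|^2}{2\sqrt{npd}}.
\end{equation}

\begin{proposition}[A shift acts as a bias]\label{prop:shift}
Given $t,M,A>0$, there is $\zeta>0$ such that the following holds for large $d$, all regular $\omega$, and all $\mathbf B$ with entries bounded by $M$.
\begin{itemize}
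\item[(i)] If $\|\Delta\|^2\le\min\{A\sqrt{npd},\zeta u_d\}$, then $\sd\big(\Phi(\omega+\Delta,\mathbf B),\Phi(\omega,\mathbf B+\mathbf B^\Delta)\big)\le t$.
\item[(ii)] If $\|\Delta\|^2\le\zeta v_d$, then $\sd\big(\Phi(\omega+\Delta,\mathbf B),\Phi(\omega,\mathbf B)\big)\le t$.
\end{itemize}
\end{proposition}

The shift supplied by isoperimetry depends on the sample. We therefore need a limit theorem that holds for all biases at once.

\begin{proposition}[Uniform law]\label{prop:unif}
If $p=o(v_d)$, then for every $c$,
\[
\sup_{\|\mathbf B\|_*\le c}\sd\big(\Phi(\omega,\mathbf B),\Phi_{\mathbf B}\big)\to0\quad\text{in probability}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:ldp}]
By the contraction principle, it suffices to prove the LDP for $\Phi(\omega,0)$ with rate function $I(\phi)=\inf\{\|B\|_*:\Phi_B=\phi\}$. Its level sets $\bigcap_{c'>c}\mathcal K_{c'}$ are compact. The hypothesis gives $v_d=\sqrt{npd}=o(nd)$ for large $d$, and hence $p=o(v_d)$.

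\emph{Step 1: Upper bound.} Fix $c,t>0$. Let $\mathcal G$ be the set of regular samples for which the supremum in Proposition~\ref{prop:unif} is at most $t$. It has probability at least $1/2$ for large $d$. Let $\omega_0\in\mathcal G$ and $\|\Delta\|^2\le2c\sqrt{npd}$. By \eqref{eq:nuc} and Proposition~\ref{prop:shift}(i), the value $\Phi(\omega_0+\Delta,0)$ is within $2t$ of $\mathcal K_c$. So \eqref{eq:iso} gives
\[
\P\big(\sd(\Phi(\omega,0),\mathcal K_c)>2t\big)\le e^{-c\sqrt{npd}}.
\]
A closed set on which $I>c$ is at positive distance from the compact set $\mathcal K_c$. The upper bound follows.

\emph{Step 2: Lower bound.} Let $O$ be an open set containing $\Phi_B$, and choose $r$ with $\Phi_{B^{(r)}}\in O$. Sample $B^{(r)}$ by a matrix $(\<\alpha_i,\beta_j\>)$, where $\alpha_i,\beta_j\in\R^r\subset\R^d$ take the values of $\alpha^{(r)},\beta^{(r)}$ with the right limiting frequencies. Put
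\[
\delta_i=(pd/n)^{1/4}\alpha_i,\qquad\delta_j'=(nd/p)^{1/4}\beta_j.
\]
Then $\mathbf B^\Delta_{ij}=\<\alpha_i,\beta_j\>$ and $\|\Delta\|^2/2\le(\|B\|_*+o(1))\sqrt{npd}$. By Propositions~\ref{prop:step} and~\ref{prop:shift}(i), we have $\Phi(\omega+\Delta,0)\in O$ with probability at least $3/4$ for large $d$. Now \eqref{eq:cm} gives the lower bound.
\end{proof}

\appendix

\section{Proof of Lemmas~\ref{lem:stab} and~\ref{lem:entry}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
We treat $R$ and $D$ in turn. By interlacing, $R$ moves the distribution function of the singular values by at most $r/n$. It changes $G$ by a matrix of rank at most $2r$ and norm at most $1/\lambda$.

By Mirsky's inequality, $D$ moves $\nu_Z$ by at most $\|D\|_F/\sqrt n$ in the Wasserstein distance $W_1$, and $\sL^2\le W_1$. When $R=0$ we have $G-G'=-G(ZD^\sT+DZ'^\sT)G'$. Since $\|GZ\|_\op$ and $\|G'Z'\|_\op$ are at most $\lambda^{-1/2}$, the bound on $\|G-G'\|_F$ follows.

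Next, $Gy-G'y'=(G-G')y+G'(y-y')$, and
\[
\E_*\|(G-G')y\|^2=\Tr\big(H(G-G')^2\big)\le\lambda^{-1}\|H\|_F\|G-G'\|_F.
\]
Finally, $(e_i-e_i')^2\le C(Gy-G'y')_i^2+C(Gy)_i^2|G_{ii}-G'_{ii}|$. After taking $\E_*$, the last terms sum to at most $C\|GHG\|_F\|G-G'\|_F$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entry}]
Consider the difference of the two feature matrices. Its part outside $\mathcal I\times\mathcal J$ has squared Frobenius norm at most $C\eta n$ in case (a), and rank at most $C\eta n$ in case (b).

Inside $\mathcal I\times\mathcal J$, put $U=T+\mathbf B$ and $E=T'-U$. By (R2), the average of $|U_{ij}|^{4m}$ is bounded in terms of $C_0$ and $M$. Fix a large $L$. Then fix $\tau>0$ such that $(\sigma(u+s)-\sigma(u))^2\le\eta$ whenever $|u|\le L$ and $|s|\le\tau$. The entries with $|U_{ij}|>L$ or $|E_{ij}|>\tau$ form a fraction at most $CL^{-4m}+\eta'\tau^{-2m}$. On them, the squared difference of activations is at most $C(1+|U_{ij}|^{2m}+|E_{ij}|^{2m})$. By Cauchy--Schwarz, they add at most $\eta$ to the average if $L$ is large and $\eta'$ is then small. So the inside part has squared Frobenius norm at most $2\eta n$.

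For the labels, $\E_*(y_i-y_i')^2=2\sum_kF_k^2(1-Q_k(\<x_i,x_i'\>/d))$. This is bounded for all $i$. It is at most $\eta$ for $i\in\mathcal I$ if $\eta'$ is small and $d$ is large. Lemma~\ref{lem:stab} and (R2) now bound the distance by $C\eta^{1/4}$, with $C$ independent of $M$.
\end{proof}

\section{Proof of Propositions~\ref{prop:step}--\ref{prop:unif}}\label{app:props}

\subsection{Proof of Proposition~\ref{prop:step}}

\noindent\textbf{Step 1: Reduction to polynomials.} For each of the finitely many values $b$ of $B$, replace $\sigma(\cdot+b)$ by $\sum_{k\le K}\mu_k(b)q_k$. The expected squared Frobenius error, divided by $n$, tends to zero as $d\to\infty$ and then $K\to\infty$. By \eqref{eq:add}, the terms with $k<\ell$ form a matrix of rank $O(d^{\ell-1})=o(n)$. By Lemma~\ref{lem:stab} and completeness, it suffices to treat
\[
Z_{ij}=p^{-1/2}\sum_{k=\ell}^K\mu_k(\mathbf B_{ij})\,q_k(T_{ij}).
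\]
Let $A$ have zero diagonal and off-diagonal entries $n^{-1/2}q_\ell(\<x_i,x_{i'}\>/\sqrt d)$. Up to an error with expected squared Frobenius norm $O(n^2/N_{\ell+1})=o(n)$, the matrix $H$ equals
\[
H_0=\Big(\rho^2+\sum_kF_k^2\Big)I+F_\ell^2\sqrt{n/N_\ell}\,A .
\]

\noindent\textbf{Step 2: Diagonal entries of words.} Let $P$ be a word in $ZZ^\sT$ and $A$. We claim that $P_{ii}$ converges in $L^2$ to a constant that depends only on the part to which row $i$ is assigned.

Expand $\E P_{ii}$ over closed walks from $i$. Group the walks by their pattern of coincident indices, the parts of their vertices, and the degree $k$ carried by each step. A group defines a connected loopless multigraph $\Gamma$ in which every vertex has even degree. Suppose it has $V$ vertices, of which $V'$ are columns, and $h$ edges, of which $h'$ come from $Z$. Then $h'\ge2V'$. The contribution of the group is a convergent coefficient times
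\[
(n/p)^{h'/2-V'}\,W(\Gamma),\qquad W(\Gamma)=n^{V-1-h/2}\,\E\prod_{e=\{a,a'\}}q_{k_e}(\<\chi_a,\chi_{a'}\>/\sqrt d),
\]
where the $\chi_a$ are independent and uniform on $\mathbb S^{d-1}(\sqrt d)$.

By \eqref{eq:add}, a vertex of degree two can be integrated out. The result is zero unless its two edges carry the same $k$. If they lead to distinct neighbors, they merge into one edge and we gain the factor $\sqrt{n/N_k}$. This factor tends to $\sqrt\psi$ for $k=\ell$ and to $0$ for $k>\ell$. If they lead to the same neighbor, both edges disappear and the factor is $1$.

Repeat this as long as possible. If one vertex remains, its weight $W$ is $1$. Otherwise all remaining vertices have degree at least four. The remaining graph then has $h\ge2V$, so its weight is $O(1/n)$ by H\"older's inequality. Hence $\E P_{ii}$ converges.

If two vertices are joined by four edge-disjoint paths, each reduction preserves this property. Neither vertex is ever removed, so $W(\Gamma)\to0$. Now expand $\E P_{ii}^2$ over pairs of closed walks from $i$. Pairs that share a second vertex are negligible by this observation. For the other pairs, the expectation factorizes by rotational invariance. Thus ${\rm Var}(P_{ii})\to0$, and the claim follows.

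\medskip\noindent\textbf{Step 3: The spectrum.} By Step 2, all moments of the eigenvalue distribution of $ZZ^\sT$ converge in probability. A crossing in the pattern of a walk gives four edge-disjoint paths between two vertices. So only non-crossing patterns contribute, and there are at most $4^h$ of them. An edge with $k>\ell$ contributes only when it disappears together with a parallel edge of the same degree, and $\sum_k\mu_k(b)^2\le C$. The limiting moment of order $h$ of the singular values is therefore at most $C^h$, uniformly in $K$.

It follows that $\nu_Z$ converges to a law supported in an interval that does not depend on $K$. The patterns with $h=2$ and $h=4$ give \eqref{eq:moments}.

\medskip\noindent\textbf{Step 4: The residuals.} Choose a polynomial $P$ such that $|P(x^2)-(x^2+\lambda)^{-1}|\le\eta$ on that interval, and write $P=P(ZZ^\sT)$. Convergence of moments gives $n^{-1}\Tr(G-P)^4\le\eta^4+o_\P(1)$. By H\"older's inequality for Schatten norms,
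\[
\frac1n\sum_i\Big(|G_{ii}-P_{ii}|+|(GHG-PH_0P)_{ii}|\Big)\le\eta\,O_\P(1)+o_\P(1).
\]
Apply Step 2 and let $\eta\to0$. On each part of positive measure, $G_{ii}$ and $(GHG)_{ii}$ then converge to constants in empirical mean. Parts of measure zero are negligible, because $\|GHG\|_F^2=O_\P(n)$. So
\[
n^{-1}\E_*\|e\|^2=n^{-1}\sum_i(GHG)_{ii}/\max(G_{ii},\Lambda)^2
\]
converges in probability to a constant.\qed

\subsection{Proof of Proposition~\ref{prop:trace}}

Call two kernels \emph{$(\eta,M,\eta')$-close} if there is a product of two sets, each of measure at least $1-\eta$, on which both kernels are bounded by $M$ and the integral of their squared difference is at most $\eta'$. Sample two close step kernels on a common refinement of their partitions and of these sets. Lemma~\ref{lem:entry} and Proposition~\ref{prop:step} then give:
\begin{itemize}
\item[(C)] For every $t$ there is $\eta$, and for every $M$ there is then $\eta'$, such that $(\eta,M,\eta')$-close step kernels satisfy $\sd(\Phi_B,\Phi_{B'})\le t$.
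\end{itemize}

Let $\|B\|_*\le c$. The sets $\{\|\alpha\|^2\le c/\eta\}$ and $\{\|\beta\|^2\le c/\eta\}$ have measure at least $1-\eta$. On their product, $B$ and all $B^{(r)}$ are bounded by $c/\eta$. The singular values after the $r$-th have sum of squares at most $c^2/r$. For large $r$, rounding moves each truncated factor by at most $r^{-1/2}$ on these sets. Therefore
\begin{equation}\label{eq:round}
B^{(r)}\text{ is }(\eta,\,c/\eta,\,C_{c,\eta}/r)\text{-close to }B,
\end{equation}
on a product set that does not depend on $r$. By (C), the sequence $\Phi_{B^{(r)}}$ is Cauchy, uniformly in $B$. Property (C) passes to the limits. It shows that $\Phi_B$ does not depend on the choice of decomposition and agrees with the earlier definition on step kernels. It also shows that $s\mapsto\Phi_{sB}$ is continuous, so $\mathcal K_c$ is connected.

For compactness, let $\|B_k\|_*\le c$. The value $\Phi_{B_k}$ depends only on the laws of the two factors of $B_k$, and these laws are tight in $\R^{\mathbb N}$. Pass to a subsequence and use Skorokhod's representation on $[0,1]$. We may then assume that the factors converge coordinatewise, almost everywhere, to some $\alpha$ and $\beta$. By Fatou's lemma, $B=\<\alpha,\beta\>$ has $\|B\|_*\le c$. The uniform tail bound $c^2/r$ gives $B_k\to B$ in measure.

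By Markov's inequality, $B_k$ and $B$ are both bounded by $2c/\eta$ on a product of sets of measure at least $1-\eta$. So they are eventually $(\eta,2c/\eta,\eta')$-close, for any $\eta$ and $\eta'$. By (C), $\Phi_{B_k}\to\Phi_B$.\qed

\subsection{Proof of Proposition~\ref{prop:shift}}

Take $\eta$ from Lemma~\ref{lem:entry} and put
\[
\mathcal I=\{i:\|\delta_i\|^2\le\|\Delta\|^2/(\eta n)\},\qquad\mathcal J=\{j:\|\delta'_j\|^2\le\|\Delta\|^2/(\eta p)\}.
\]
These sets contain at least a fraction $1-\eta$ of the indices. Since $n=O(p)$, on $\mathcal I\times\mathcal J$ we have
\[
|\mathbf B^\Delta_{ij}|\le\frac{\|\Delta\|^2}{\eta\sqrt{npd}},\qquad\|\delta_i\|^2\le\frac\zeta\eta\min\{d,p^{1/m}\},\qquad\|\delta_j'\|^2\le\frac{C\zeta}\eta\min\{d,n^{1/m}\}.
\]
We use the identity
\begin{equation}\label{eq:expand}
T_{ij}(\omega+\Delta)=\frac{d}{\|g_i+\delta_i\|\|h_j+\delta_j'\|}\left(\frac{\|g_i\|\|h_j\|}{d}\,T_{ij}(\omega)+\frac{\<\delta_i,h_j\>+\<g_i,\delta_j'\>}{\sqrt d}+\mathbf B^\Delta_{ij}\right).
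\end{equation}
By (R1), both ratios of norms are within $C\sqrt{\zeta/\eta}+o(1)$ of $1$ on $\mathcal I\times\mathcal J$. The same holds for $\<x_i(\omega),x_i(\omega+\Delta)\>/d$. By (R3), the average of the $2m$-th absolute power of the middle term is at most $C(\zeta/\eta)^m$.

For (i), apply Lemma~\ref{lem:entry} with $T'=T(\omega+\Delta)+\mathbf B$ and the bias $\mathbf B+\mathbf B^\Delta$. This bias is bounded by $M+A/\eta$ on $\mathcal I\times\mathcal J$, and the hypotheses hold once $\zeta$ is small. For (ii), we have $|\mathbf B^\Delta_{ij}|\le\zeta/\eta$ there, so this term can be absorbed in the error.\qed

\subsection{Proof of Proposition~\ref{prop:unif}}

Fix $t>0$. By \eqref{eq:round}, Lemma~\ref{lem:entry} and Proposition~\ref{prop:trace}, we can choose $r$ with the following property. For large $d$, regular $\omega$ and $\|\mathbf B\|_*\le c$, replacing $\mathbf B$ by $\mathbf B^{(r)}$ changes both $\Phi(\omega,\mathbf B)$ and $\Phi_{\mathbf B}$ by at most $t$. The matrix $\mathbf B^{(r)}$ is determined by assigning to each row and column a point of a fixed finite grid. Let $\mathcal M$ be the family of all matrices obtained from such assignments. It has at most $C_r^{\,n+p}$ elements, with uniformly bounded entries.

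Along any sequence $\mathbf B\in\mathcal M$, we have $\sd(\Phi(\omega,\mathbf B),\Phi_{\mathbf B})\to0$ in probability. To see this, pass to a subsequence along which the frequencies converge, and use Proposition~\ref{prop:step} and (C). So for large $d$ and every $\mathbf B\in\mathcal M$, the regular samples for which this distance is at most $t$ have probability at least $1/2$. Proposition~\ref{prop:shift}(ii) and \eqref{eq:iso} give
\begin{equation}\label{eq:conc}
\P\big(\sd(\Phi(\omega,\mathbf B),\Phi_{\mathbf B})>2t\big)\le e^{-\zeta v_d/2}.
\end{equation}
Since $n+p=o(v_d)$, we can take a union bound over $\mathcal M$. Thus the supremum in the statement is at most $4t$ on regular samples, outside an event of vanishing probability. Finally, let $C_0$ be large.\qed

\section{Proof of Theorem~\ref{thm:speed} and Corollary~\ref{cor:cusp}}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
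The upper bound is \eqref{eq:conc} with $\mathbf B=0$, whose proof did not use $p=o(v_d)$. If $\sqrt{npd}=o(u_d)$, the lower bound follows from Theorem~\ref{thm:ldp}, because $I(\nu_b)\le|b|$. Otherwise $v_d\asymp u_d$, and there are three cases. Note that $\nu_0$ is not the point mass at $0$. If it were, $\sigma$ would be a polynomial of degree less than $\ell$ by \eqref{eq:moments}, and would not be bias-sensitive.

\emph{Case (a) with $v_d\asymp nd$.} Shift every $g_i$ by $A\sqrt d\,u$, where $u$ is a fixed unit vector. With high probability, all the new points lie within $C\sqrt d/A$ of $\sqrt d\,u$. Given these points, $T_{ij}-\sqrt d\<u,w_j\>$ has second moment at most $C/A^2$. So for large $A$, with probability at least $3/4$, the matrix $Z$ is within an arbitrarily small multiple of $\sqrt n$ of a rank-one matrix in Frobenius norm. Its singular value distribution is then close to the point mass at $0$. Apply \eqref{eq:cm}.

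\emph{Case (a) with $v_d\asymp np$.} Here $np=O(d)$, so $p=o(d)$. Fix a small $\eta$ and condition on the weights. By \v Sid\'ak's inequality, the event $\max_j|\<g_i,w_j\>|\le\eta$ has probability at least $(\eta/2)^p$. The event $\|g_i\|<\sqrt d/2$ has probability at most $e^{-d/C}$, which is negligible in comparison. The rows are independent, so $\max_{ij}|T_{ij}|\le2\eta$ with probability at least $e^{-Cnp}$. On this event $Z$ is again close to a rank-one matrix.

\emph{Case (b) with $m\ge2\kappa_1$.} For $i\le\min(n,p)$, shift $g_i$ by $Lw_i$, where $L=An^{1/(2m)}=O(d^{1/4})$. This shift is deterministic given the weights and has constant norm, so \eqref{eq:cm} still applies. We have $\max_{i\ne j}L|\<w_i,w_j\>|\to0$ in probability, while the new diagonal entries of $T$ are $(1+o_\P(1))L$ uniformly. As in the proof of Lemma~\ref{lem:entry}, the new feature matrix is $Z+D+E$, where $\|E\|_F^2=o_\P(n)$ and $D$ is diagonal with $|D_{ii}|\ge A^m/C$.

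Since $\nu_0$ has compact support, all but $o_\P(n)$ singular values of $Z+E$ are below a constant $C_1$ that does not depend on $A$. By Weyl's inequality, $\min(n,p)-o_\P(n)$ singular values of $Z+D+E$ exceed $A^m/C-C_1$. For large $A$, the new law therefore stays a fixed distance away from $\nu_0$. The squared norm of the shift is at most $A^2n^{1+1/m}=O(v_d)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cusp}]
Let $\Psi(Z)=n^{-1}\Tr G=S(\nu_Z)$. Its gradient $-2G^2Z/n$ has squared Frobenius norm at most $C/n$. Its second derivative in a direction $D$ is at most $C\|D\|_F^2/n$ in absolute value. Put $Y=n\sqrt p\,\partial_{11}\Psi(Z)$. By exchangeability of rows and of columns, $\E Y^2\le C$. Adding a deterministic bias $\mathbf B$ therefore changes $\E\Psi$ by
\[
\frac1{np}\sum_{ij}\E\big[Y\big(\sigma(T_{11}+\mathbf B_{ij})-\sigma(T_{11})\big)\big]+O\big(\|\mathbf B\|_{L^2}^2\big).
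\]
The density of $T_{11}$ is at most $Ce^{-x^2/4}$. By dominated convergence, the expectation at bias $b$ is $b\,\E[Y\sigma'(T_{11})]$ up to an error $|b|\epsilon(b)$. Here $\epsilon$ is bounded, does not depend on $d$, and tends to zero at $0$.

Pass to a subsequence along which $\E[Y\sigma'(T_{11})]$ has a limit $S'$. We obtain
\[
S(\nu_B)-S(\nu_0)=S'\iint B+o(\|B\|_{L^2})
\]
for step kernels $B$. Constant kernels show that $S'$ is the stated derivative. Since $|\iint B|\le\|B\|_{L^2}\le\|B\|_*$, Proposition~\ref{prop:trace} gives $\sup_{\|B\|_*\le c}|S(\nu_B)-S(\nu_0)|=|S'|c+o(c)$, and constants attain this to first order. Now apply Theorem~\ref{thm:ldp}.
\end{proof}

\section{Proof of Theorems~\ref{thm:univ} and~\ref{thm:threshold}}

Let $\KL(\pi_x)\le K_x$ and $\KL(\pi_w)\le K_w$. Give a point drawn from either law an independent radius, distributed as the norm of a standard Gaussian vector. The resulting law on $\R^d$ has the same relative entropy with respect to the standard Gaussian. Talagrand's inequality \cite{Tal96} states that a law with relative entropy $K$ can be coupled to the standard Gaussian with mean squared distance at most $2K$.

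We may therefore generate the sample from $\omega+\Delta$, where $\omega$ is standard Gaussian and
\[
\E\|\delta_i\|^2\le2K_x,\qquad\E\|\delta_j'\|^2\le2K_w.
\]
The pairs $(g_i,\delta_i)$ are i.i.d., so are the pairs $(h_j,\delta_j')$, and the two families are independent. We write $x_i',T',Z',G',y',e'$ for the objects built from $\omega+\Delta$. Unprimed objects belong to the uniform sample $\omega$. The two samples share the target and the noise.

\subsection{Proof of Theorem~\ref{thm:univ}}

Take $K_x=\KL(\pi_x)$ and $K_w=\KL(\pi_w)$.

\medskip\noindent\textbf{Step 1: Features and labels.} The last two terms in the bracket in \eqref{eq:expand} have second moments $O((K_x+K_w+K_xK_w)/d)=o(1)$. Thus $T'_{11}-T_{11}\to0$ and $\<x_1,x_1'\>/d\to1$ in probability. Continuity of $\sigma$ and \eqref{eq:mom} give $\E\|Z-Z'\|_F^2=o(n)$.

Split $y=y_{<}+y_{\ge}$, where $y_<$ comes from the degrees below $\ell$ and $y_\ge$ from the other degrees and the noise. Split $y'$ in the same way. As in Lemma~\ref{lem:entry}, both $\E\|y_<-y'_<\|^2$ and $\E\|y_\ge-y'_\ge\|^2$ are $o(n)$.

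\medskip\noindent\textbf{Step 2: High degrees.} Put $r=\min(n,p)$ and $H=\E_*y_\ge y_\ge^\sT$. Then $\E\|H\|_F^2\le C(n+n^2/N_\ell)\le Cn^2/r$. We claim that $\|G-G'\|_F^2=o_\P(r)$. If $\kappa_2\le\kappa_1$, this follows from Lemma~\ref{lem:stab}.

If $\kappa_1<\kappa_2$, then $Z^\sT Z\succeq n(Cp)^{-1}I$ with high probability \cite[Lemma 15]{HLM24}. Let $\Pi$ be the projection onto the column space of $Z$. The matrix $I-\lambda G'$ has rank at most $p$ and spectrum in $[0,1]$. Writing $Z=Z'+(Z-Z')$, we get
\[
\|\Pi-(I-\lambda G')\|_F^2\le2\Tr(\Pi\lambda G')\le\frac{Cp}n\|(\lambda G')^{1/2}Z\|_F^2\le\frac{Cp}{n}\big(\lambda p+\|Z-Z'\|_F^2\big)=o_\P(p).
\]
The same bound holds with $G$ in place of $G'$, which proves the claim. By Lemma~\ref{lem:stab}, the contributions of $y_\ge,y'_\ge$ to $Gy-G'y'$ and to $e-e'$ have mean square $o_\P(n)$ under $\E_*$.

\medskip\noindent\textbf{Step 3: Low degrees.} Define $a\in\R^p$ by
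\[
a_j=p^{-1/2}\sum_{k<\ell}\xi_k^{-1}\sum_s\beta_{ks}Y_{ks}(\sqrt d\,w_j).
\]
Then $\E_*\|a\|^2=O(d^{\ell-1})=o(r)$. Given $x_i$ and the target, $(Za)_i$ is an average of $p$ i.i.d.\ terms with mean $(y_<)_i$. Its variance gives $\E\|Za-y_<\|^2=O(nd^{\ell-1}/p)=o(n)$.

The empirical second-moment matrix of the harmonics of degree below $\ell$ at the points $\sqrt d\,w_j$ tends to the identity in operator norm \cite[Lemma 13]{HLM24}. Since $N_k\xi_k^2\to\mu_k(0)^2>0$, we get $\|\E_*aa^\sT\|_\op=O_\P(1)$. Hence $\E_*\|(Z-Z')a\|^2=o_\P(n)$, and so $\E_*\|Z'a-y'_<\|^2=o_\P(n)$. As $\|G'Z'\|_\op\le\lambda^{-1/2}$, it follows that $\E_*\|G'y_<'\|^2=o_\P(n)$. In the same way, $\E_*\|Gy_<\|^2=o_\P(n)$.

\medskip\noindent\textbf{Step 4: Conclusion.} The residuals are linear in the labels. By Steps 2 and 3, both $n^{-1}\E_*\|Gy-G'y'\|^2$ and $n^{-1}\E_*\|e-e'\|^2$ tend to zero in probability. They are bounded, so their expectations tend to zero as well. Since $R_\train=\lambda^2\|Gy\|^2/n$, the two training errors differ by $o_\P(1)$.

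Now run the argument with $n+1$ samples. By exchangeability, $\E(e_{n+1}-e'_{n+1})^2\to0$. By \eqref{eq:mom} and Rosenthal's inequality, there is a constant $C$ such that $\|z_{n+1}\|^2$ and $\|z'_{n+1}\|^2$ exceed $C$ with probability smaller than every power of $1/d$. Take $\Lambda=(\lambda+C)^{-1}$. Outside this rare event, $e_{n+1}$ and $e'_{n+1}$ are the residuals at a fresh point of the two predictors trained on $n$ samples. The rare event is negligible, because the residuals have second moment under $\E_*$ bounded by a power of $d$.

The noise at the fresh point cancels in the difference of residuals. The triangle inequality in $L^2$ of the coupling therefore gives
\[
\E\Big(\sqrt{R_\test}-\sqrt{R'_\test}\Big)^2\to0 .
\]
Finally, \cite[Theorem 1]{HLM24} states that the errors of the uniform sample converge in $L^1$ to $\sR_\test$ and $\sR_\train$, for every deterministic low-degree part of bounded norm. The limits do not depend on that part. Here its norm is tight, so we conclude by conditioning on it.\qed

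\subsection{Proof of Theorem~\ref{thm:threshold}}

The expected test error with $n$ samples equals $\E R_\loo$ with $n+1$ samples, and $R_\loo$ is bounded. By Proposition~\ref{prop:trace}, the set $J_c=\{\sR_B:\|B\|_*\le c\}$ is a compact interval. Since $\kappa_1<\kappa_2+1$, we also have $p=o(v_d)$.

\medskip\noindent\textbf{Step 1: Every limit lies in $J_c$.} Fix $t$ and take $\eta$ from Lemma~\ref{lem:entry}. The sets
\[
\mathcal I=\{i:\|\delta_i\|^2\le4K_x/\eta\},\qquad\mathcal J=\{j:\|\delta'_j\|^2\le4K_w/\eta\}
\]
contain a fraction $1-\eta$ of the indices with high probability. Let $\mathbf B$ equal $\mathbf B^\Delta$ on $\mathcal I\times\mathcal J$ and zero elsewhere. Its entries are bounded by $4\sqrt{K_xK_w/d}/\eta$.

Chebyshev's inequality gives $n^{-1}\sum_{\mathcal I}\|\delta_i\|^2\le(2+o_\P(1))K_x$, and likewise for the columns. By \eqref{eq:nuc}, $\|\mathbf B\|_*\le c+o_\P(1)$. After a rescaling that changes its entries uniformly by $o_\P(1)$, we may assume $\|\mathbf B\|_*\le c$.

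Given $\delta_i$ with $i\in\mathcal I$, the variable $\<\delta_i,h_j\>/\sqrt d$ is Gaussian with variance $o(1)$. The same holds for $\<g_i,\delta_j'\>/\sqrt d$ with $j\in\mathcal J$. By \eqref{eq:expand}, the hypotheses of Lemma~\ref{lem:entry} hold on regular samples, outside an event of vanishing probability. So $\Phi(Z',y')$ is within $t$ of $\Phi(\omega,\mathbf B)$. By Proposition~\ref{prop:unif}, the latter is within $o_\P(1)$ of $\mathcal K_c$. As $t$ and $C_0$ are arbitrary, the distance from $R_\loo$ to $J_c$ tends to zero in probability. Since $J_c$ is an interval, the distance from $\E R_\loo$ to $J_c$ tends to zero too.

\medskip\noindent\textbf{Step 2: Every point of $J_c$ is a limit.} If $c=0$, take the uniform laws. Otherwise let $\|B\|_*\le c$ and fix $r$. Let $s_i,t_j$ be independent and uniform on $[0,1]$, and independent of $\omega$. Put
\[
\delta_i=\sqrt{2K_x/c}\;\alpha^{(r)}(s_i),\qquad\delta'_j=\sqrt{2K_w/c}\;\beta^{(r)}(t_j).
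\]
Let $\pi_x,\pi_w$ be the laws of the projections of $g_i+\delta_i$ and $h_j+\delta_j'$ onto their spheres. Relative entropy is convex and does not increase under maps. Hence $\KL(\pi_x)\le\E\|\delta_i\|^2/2\le K_x$, and similarly $\KL(\pi_w)\le K_w$.

The matrix $\mathbf B^\Delta$ is $1+o(1)$ times a matrix that samples $B^{(r)}$ and is independent of $\omega$. The comparison in Step 1 and Proposition~\ref{prop:step} give $\E R_\test\to\sR_{B^{(r)}}$. Letting $r$ grow slowly enough with $d$, we obtain the limit $\sR_B$.\qed

\end{document}
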